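# The Price of One-Bit Secrecy When the Eavesdropper's Gains Are Only Nearly Equal

Claude

*Autonomous unpublished manuscript*

*Abstract*— Agrawal and Vishwanath showed that lattice codes reach the sum capacity of certain symmetric two-user Gaussian interference channels while leaking at most one bit per channel use about each message, provided that the eavesdropper's two gains are equal. We ask how much of this any code can retain when the ratio of these gains is constant over the block but known to the transmitters only to within $1\pm\delta$. Under very strong interference, with power $P$ and fixed $\delta$, we find the rate-leakage region to within $O((\log P)^{2/3})$ bits. For a noiseless eavesdropper and cross gain $\sqrt{1+P}$, one-bit secrecy asymptotically costs a third of the rate. Under negligible or sufficiently strong interference, we find the exact symmetric trade-off as $P\to\infty$ with $P^{-1/2}\ll\delta\ll1$, for an eavesdropper no noisier than the receivers. Gaussian random codebooks attain it. Finally, for every cross gain and power, codes operating at sum capacity leak their entire rate to a noiseless eavesdropper.

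## I. INTRODUCTION

When two transmitters use the same nested lattice code, the real sum of their codewords reveals at most one bit per dimension about either codeword [1], [2]. Agrawal and Vishwanath [1] applied this to a symmetric interference channel with an external eavesdropper. In the very strong and weak interference regimes they obtained one-bit secrecy with no loss of sum rate, however small the eavesdropper's noise.

Their argument needs the eavesdropper's two gains to be exactly equal, and a passive eavesdropper does not report its gains. This paper asks how far the result can be extended, by any code, to gains that are only nearly equal.

Gain mismatch has been studied for particular codes. He and Yener [2, Sec. VII] give rates that lattice codes achieve under mismatch. Vatedka and Kashyap [3, Prop. 10] note that a noiseless combination with an irrational ratio determines both lattice points. That observation does not apply once the encoders add continuous noise.

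Converses for arbitrary codes are known at the level of degrees of freedom. Mukherjee, Xie and Ulukus [4] treat joint secrecy without eavesdropper channel knowledge, for gains that do not scale with power. Chan and Jafar [5] treat the Z-channel with finite precision channel knowledge. Both build on the aligned image sets bound of Davoodi and Jafar [6], which assumes a bounded joint density for the gains at the $n$ channel uses. A gain that is constant over the block has no such density.

We prove three results for a constant unknown gain ratio and arbitrary stochastic encoders. For a noiseless eavesdropper, cross gain $a$ and power $P$, they give the following.

1. If $a^2\ge1+P$ and $\delta$ is fixed, the largest symmetric rate with one-bit secrecy is $\min\{\frac12\log P,\frac16\log(a^2P)\}+O((\log P)^{2/3})$.
2. Let $P\to\infty$ with $P^{-1/2}\ll\delta\ll1$, and let $a^2P\to0$ or $|a|/P\to\infty$. In the limit, one-bit secrecy costs exactly $\frac12\log\frac{1+\sqrt{17}}4\approx0.179$ bit of symmetric rate. Zero leakage rate costs exactly $\frac12\log(1+\sqrt5)\approx0.847$ bit.
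3. For all $a$, $P$ and $\delta>0$, the equivocation rate at sum capacity is zero.

The main tools are two entropy inequalities for projections whose constants do not depend on the block length. They are in the spirit of Marstrand's projection theorem [7] and of multiscale entropy arguments such as Hochman's [8]. Our codes combine cooperative jamming and binning [9], [10] with alignment of the jamming at the legitimate receivers, as in [4].

Section II gives the model. Section III states the results and proves the converses, and Section IV constructs the codes. Section V compares structured and random codes, and Section VI concludes.

## II. SYSTEM MODEL

Logarithms are to base 2, and $x^+=\max\{x,0\}$. The *power* of a random $n$-vector $A$ is $\frac1nE\|A\|^2$. The symbol $G_t$ denotes an $\mathcal N(0,tI_n)$ vector independent of everything else, with a fresh copy at each occurrence.

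The legitimate channel is that of [1]:
$$Y_1=X_1+aX_2+N_1,\qquad Y_2=X_2+aX_1+N_2,$$
with white Gaussian noise of unit variance. The eavesdropper observes
$$Z_\lambda=S_\lambda+G_\nu,\qquad S_\lambda=X_1+\lambda X_2 .$$
Here $\nu\ge0$, and $\lambda$ lies in $J=[1-\delta,1+\delta]$ with $0<\delta\le\frac12$. The ratio $\lambda$ is constant over the block. The eavesdropper knows it, while the transmitters know only $J$. The model of [1] has $\lambda=1$ and, in its notation, $\nu=N_e/b^2$.

The messages $W_1,W_2$ are independent uniform strings of $nR_i+o(n)$ bits. Each encoder may use private randomness, and $X_i$ has power at most $P$. We write $W=(W_1,W_2)$ and $\mathbf X=(X_1,X_2)$.

A tuple $(R_1,R_2,L_1,L_2)$ is *achievable* if some sequence of codes has vanishing error probability and
$$\limsup_{n\to\infty}E_\lambda\,\tfrac1nI(W_i;Z_\lambda)\le L_i,\qquad i=1,2,$$
where $E_\lambda$ is the uniform average over $J$. It is *uniformly achievable* if this holds with the supremum over $J$ in place of the average. We prove converses for the average and construct codes for the supremum, so the results hold under either definition. One-bit secrecy means $L_1=L_2=1$.

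For $a\ne0$ we put
$$\sigma^2=\max\{\nu,a^{-2}\},\qquad D=\log\big(a^2\sigma\sqrt P\big).$$

## III. MAIN RESULTS

In this section, entropies and mutual informations are divided by $n$. We also subtract $\frac12\log2\pi e$ from a differential entropy for each $n$-vector in its argument, so that $h(G_t)=\frac12\log t$. We write
$$\mathcal I(\cdot)=I(\mathbf X;\cdot),\qquad \psi_i(r)=I(X_i;X_i+G_r),\qquad\Psi=\psi_1+\psi_2 .$$

We use four standard facts.

**(F1)** If $A$ is a function of $\mathbf X$, and some function of $T$ approximates $A$ with error power at most $\gamma$, then $I(\mathbf X;A+G_t|T)\le\frac12\log(1+\gamma/t)$.

**(F2)** $I(A;A+G_t|T)$ is nonincreasing in $t$, while $h(A+G_t|T)=I(A;A+G_t|T)+\frac12\log t$ is nondecreasing. Hence multiplying $t$ by $x$ changes each by at most $\frac12|\log x|$, and multiplying $A$ by $\lambda$ changes each by at most $|\log\lambda|$.

**(F3)** For independent $A,B,N$, we have $h(A+B+N)+h(N)\le h(A+N)+h(B+N)$ [11].

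**(F4)** The entropy power inequality (EPI): $2^{2h(A+B)}\ge2^{2h(A)}+2^{2h(B)}$ for independent $A,B$. Its conditional form is $2^{2h(A+G_t|T)}\ge2^{2h(A|T)}+t$.

Since $Y_i$ is a degraded version of $X_i+N_i$, Fano's inequality gives, for every reliable sequence of codes,
$$H(W_i|X_i+G_s)=o(1)\qquad(s\le1).\tag{1}$$

We also need to pair nearby ratios. If $\delta/\epsilon$ is an integer, cut $J$ into intervals of length $2\epsilon$ and exchange the two halves of each. This *$\epsilon$-pairing* $\lambda\mapsto\lambda'$ preserves the uniform law and has $|\lambda'-\lambda|=\epsilon$.

The first lemma compares a fine view of $S_\lambda$ and a coarse view of $X_2$ with a view of both inputs at an intermediate resolution.

*Lemma 1:* Let $X_1,X_2$ be independent with finite power, and put
$$\Phi(s,t)=E_\lambda\,\mathcal I(S_\lambda+G_s,\,X_2+G_t).$$
If $0<s\le\delta^2t$ and $\Gamma=\frac12\log(\delta^2t/s)$, then
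$$\Phi(s,t)\ge\Psi(\sqrt{st}/\delta)-2\Gamma^{2/3}-3 .$$

*Proof:* We first show that, whenever $M\ge1$ and $Ms\le\delta^2t$,
$$\Phi(s,t)\ge\tfrac12\Phi(Ms,t)+\tfrac12\Phi(s,t/M)-\tfrac32 .\tag{2}$$
Choose $\epsilon$ with $\delta/\epsilon$ an integer and $Ms/(4t)\le\epsilon^2\le Ms/t$, and use the $\epsilon$-pairing. Define
$$A=S_\lambda+G_s,\quad B=S_{\lambda'}+G_s,\quad A'=S_\lambda+G_{Ms},$$
$$T=X_2+G_t,\quad T'=X_2+G_{t/M}.$$
These are independent given $\mathbf X$, so $I(\mathbf X;A|A',T)\ge I(\mathbf X;A|B,A',T)$. Therefore
$$\mathcal I(A,A',T)+\mathcal I(B,A',T)\ge\mathcal I(A,B)+\mathcal I(A',T).\tag{3}$$

Now $A$ approximates $S_\lambda$ with error power $s$, and $B-(\lambda'-\lambda)T$ does so with error power $s+\epsilon^2t\le2Ms$. Also $(B-A)/(\lambda'-\lambda)$ approximates $X_2$ with error power $2s/\epsilon^2\le8t/M$. By (F1),
$$\begin{aligned}
\mathcal I(A,A',T)&\le\mathcal I(A,T)+\tfrac12\log2,\\
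\mathcal I(B,A',T)&\le\mathcal I(B,T)+\tfrac12\log3,\\
\mathcal I(A,T')&\le\mathcal I(A,B)+\tfrac12\log9 .
\end{aligned}$$
Substitute these in (3) and average over $\lambda$. Since $\frac12\log54<3$, we obtain (2).

Let $k=\lfloor\Gamma^{2/3}\rfloor+1$ and $M^k=\delta^2t/s$. Iterating (2) $k$ times gives
$$\Phi(s,t)\ge E\,\Phi(\delta^2r_j,r_j)-\tfrac32k,\qquad r_j=sM^j/\delta^2,$$
where $j$ is binomial with parameters $k$ and $\frac12$.

The observations in $\Phi(\delta^2r,r)$ approximate $X_1$ with error power $(\delta^2+\lambda^2)r\le3r$. Thus $\Phi(\delta^2r,r)\ge\Psi(r)-1$ by (F1). By (F2),
$$\Psi(r_j)\ge\Psi(r_{k/2})-(j-k/2)^+\log M .$$
Here $r_{k/2}=\sqrt{st}/\delta$, $\log M=2\Gamma/k$ and $E(j-k/2)^+\le\sqrt k/4$. The total loss is at most $\frac32k+1+\Gamma/(2\sqrt k)\le2\Gamma^{2/3}+3$. ∎

The second lemma covers a bounded range of resolutions, but its error vanishes. It says that, for most ratios, a bounded amount of extra noise barely raises the entropy of $S_\lambda+G_\eta$.

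*Lemma 2:* Fix $g$ and $0<\eta\le1\le t$. Let $X_1,X_2$ be independent, with power at most $P$ and $h(X_i+G_1)\ge\frac12\log P-g$. Then
$$E_\lambda\big[h(S_\lambda+G_t)-h(S_\lambda+G_\eta)\big]\to0\quad\text{as }\delta^2P\to\infty,$$
uniformly in $n$ and in the laws of the inputs.

*Proof:* Let $F_\lambda(u)=h(S_\lambda+G_{\eta/2},X_2+G_u)$, which is nondecreasing in $u$. For $P\ge1$, the power constraint gives $F_\lambda(P)\le\log P+\frac32$. The chain rule and (F2) give
$$F_\lambda(\eta/2)\ge\sum_ih(X_i+G_{\eta/2})\ge\log P-2g-\log(2/\eta).$$

Fix an integer $M$ with $M^2\eta/2\ge t$. Put $\epsilon_j=\delta M^{-j}$ and $u_j=\eta/(2\epsilon_j^2)$, and let $k$ be the largest index with $u_k\le P$. Then $k\to\infty$ as $\delta^2P\to\infty$.

For $0\le j<k$, let $G$ be independent white Gaussian noise of variance $u_{j+1}-u_j$, and use the $\epsilon_j$-pairing. Then
$$\begin{aligned}
F_\lambda(u_{j+1})-F_\lambda(u_j)&=I(G;\,S_\lambda+G_{\eta/2},\,X_2+G_{u_j}+G)\\
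&\ge h(S_{\lambda'}+G_{(1+M^2)\eta/2})-h(S_{\lambda'}+G_\eta)\\
&\ge h(S_{\lambda'}+G_t)-h(S_{\lambda'}+G_\eta).
\end{aligned}$$
The first inequality is data processing: add $\lambda'-\lambda$ times the second observation to the first.

Average over $\lambda$ and sum over $j$. The left side telescopes, so the quantity in the lemma is at most $(2g+\log(2/\eta)+\frac32)/k$. ∎

### A. Very Strong Interference

For $a^2\ge1+P$ and $\lambda=1$, both users can approach rate $\frac12\log(1+P)$ with one-bit secrecy [1]. An uncertain ratio adds a constraint that couples the rates and the leakage.

*Theorem 1:* Let $P\ge1$, $a^2\ge1+P$ and $\nu\ge0$.

(a) Every achievable tuple satisfies $R_i\le\frac12\log(1+P)$ and
$$L_i\ge R_1+R_2+R_i-D-\log\tfrac1\delta-2(\log P)^{2/3}-7 .$$

(b) There is an absolute constant $\kappa$ such that, for all $0\le R_1,R_2\le\frac12\log(1+P)$, the rates $(R_i-\kappa)^+$ are uniformly achievable with
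$$L_i=(R_1+R_2+R_i-D)^++\kappa .$$
Moreover, the symmetric rate $(\min\{\frac12\log P,D/3\}-\kappa)^+$ is uniformly achievable with $L_1=L_2=0$.

For fixed $\delta$, the best symmetric rate with one-bit secrecy is therefore $\min\{\frac12\log P,D/3\}+O((\log P)^{2/3})$. At $a^2=1+P$ and $\nu\le a^{-2}$, this is asymptotically two thirds of the rate in [1]. The loss does not require infinite precision, because $\nu=a^{-2}$ describes an eavesdropper whose links are about as good as the legitimate cross links.

*Proof of (a):* The bound on $R_i$ is the single-user capacity. Put $s=\sigma^2$ and $r=P/a^2$. If $s>\delta^2r$, then $D+\log\frac1\delta\ge\frac32\log P$, and the claimed lower bound on $L_i$ is negative. So assume $s\le\delta^2r$, which implies $s\le1$.

We first show that reliability limits the randomness of the inputs at fine resolutions. The vector $a(X_2+G_r)$ approximates $X_1+aX_2$ with error power at most $2P$. Hence
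$$\begin{aligned}
R_1-o(1)\le I(X_1;Y_1)&=\mathcal I(Y_1)-\psi_2(a^{-2})\\
&\le\psi_2(r)+\tfrac12\log(1+2P)-\psi_2(s).
\end{aligned}$$
Adding the same bound for Receiver 2 gives
$$\Psi(s)-\Psi(r)\le\log(3P)-R_1-R_2+o(1).\tag{4}$$

Put $t=\delta^2r^2/s$. Then $s\le\delta^2t$ and $\sqrt{st}/\delta=r$, and in Lemma 1 we have $\Gamma=\log(\delta^2r/s)\le\log P$. Let
$$A=S_\lambda+G_s,\quad T=X_2+G_t,\quad O=(X_1+G_s,X_2+G_s).$$
Since $s\ge\nu$, the observation $A$ is a degraded version of $Z_\lambda$. Using (1),
$$\begin{aligned}
H(W|Z_\lambda)&\le I(\mathbf X;T,O|A)+o(1)\\
&=I(\mathbf X;T|A)+\mathcal I(O,A,T)-\mathcal I(A,T)+o(1).
\end{aligned}$$

We bound the three terms in turn. Since $P/t=a^4s/(\delta^2P)\ge4$, (F1) bounds the first by $\frac12\log(P/t)+\frac14$. Also by (F1),
$$\mathcal I(O,A,T)\le\Psi(s)+\tfrac12\log(2+\lambda^2)+\tfrac12\log(1+s/t)\le\Psi(s)+\tfrac32 .$$
By Lemma 1, $E_\lambda\mathcal I(A,T)\ge\Psi(r)-2(\log P)^{2/3}-3$.

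Finally, $\frac12\log(P/t)+\log P=D+\log\frac1\delta$. Together with (4), this gives
$$E_\lambda H(W|Z_\lambda)\le D+\log\tfrac1\delta-R_1-R_2+2(\log P)^{2/3}+7+o(1).$$
The left side is at least $R_i-L_i-o(1)$. ∎

Part (b) is proved in Section IV.

### B. Negligible or Still Stronger Interference

The leakage bound of Theorem 1 is inactive when $a^2\sigma/P\to\infty$. In that case, and also when $a^2P\to0$, secrecy costs a bounded number of bits, which we determine exactly.

For $0\le\nu\le1$, let $g^*=\frac12\log\frac{1+\sqrt{5-4\nu}}2$, so that $2^{4g^*}-1+\nu=2^{2g^*}$. Define
$$\ell(g)=\begin{cases}\dfrac12\log\dfrac{2^{2g+1}}{2^{4g}-1+\nu},&0<g\le g^*,\\[2mm] \big(\tfrac12+g^*-g\big)^+,&g>g^*.\end{cases}$$

*Theorem 2:* Fix $\nu\in[0,1]$ and $g>0$. Let $P\to\infty$ with $\delta\to0$ and $\delta^2P\to\infty$. Let $a$ vary so that either $a^2P\to0$ or $a^2\sigma/P\to\infty$. Put $R=\frac12\log P-g$. Then the least $L$ for which $(R,R,L,L)$ is achievable tends to $\ell(g)$, and Gaussian random codebooks attain this limit uniformly over $J$. The largest symmetric rate with $L=0$ is
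$$\frac12\log\frac P{1+\sqrt{5-4\nu}}+o(1).$$
The converse parts hold with no condition on $a$.

For $\nu=0$, the equation $\ell(g)=1$ gives $2^{2g}=(1+\sqrt{17})/4$. This is the cost of one-bit secrecy quoted in Section I.

*Proof of the converse:* Fix $t>1$ and put $\eta=\max\{\nu,1/t\}$. Here $o(1)$ refers to letting $n\to\infty$ and then $P\to\infty$.

We split the randomness of each encoder into a coarse part and a fine part:
$$c_i=I(X_i;X_i+G_t|W_i),\qquad f_i=I(X_i;X_i+G_1|W_i)-c_i\ge0 .$$
Let $c$, $f$ and $\bar h$ be the averages over $i$ of $c_i$, $f_i$ and $h(X_i+G_t)$. By (1), $R\le h(X_i+G_1)-c_i-f_i+o(1)$. Hence Lemma 2 applies with $g+1$ in place of $g$, and
$$R\le\bar h-c-f+o(1),\qquad c+f\le g+o(1).\tag{5}$$

The EPI, applied to $X_1+G_t$ and $\lambda(X_2+G_t)$, gives $h(S_\lambda+G_{4t})\ge\bar h+\frac12\log(2\lambda)$. By Lemma 2,
$$E_\lambda h(S_\lambda+G_t)\ge E_\lambda h(S_\lambda+G_\eta)\ge\bar h+\tfrac12-o(1).\tag{6}$$
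Both $S_\lambda+G_t$ and $S_\lambda+G_\eta$ are degraded versions of $Z_\lambda$, and each yields a bound on $L$.

For the first, (F3) and (F2) give
$$h(S_\lambda+G_t|W_1)\le h(X_2+G_t)+c_1+o(1),$$
and likewise with the users exchanged. Averaging the two bounds and using (6),
$$L\ge\tfrac12-c-o(1).\tag{7}$$

For the second, let $T=(X_1+G_t,X_2+G_t)$. Two observations with noise variances $1$ and $t$ are equivalent to one with variance $t/(t+1)$. So by (F2),
$$h(X_i+G_1|W,T)=I(X_i;X_i+G_{t/(t+1)}|W_i)-c_i\le f_i+\tfrac12\log(1+1/t).$$
The inputs are independent given $(W,T)$. Thus (F3) and (F2) give
$$h(S_\lambda+G_1|W,T)\le2f+\log(1+1/t)+o(1).$$

We use the conditional EPI to reduce the noise variance from $1$ to $\eta$. We then drop the conditioning on $T$, which costs at most $I(\mathbf X;T|W)=2c$. The result is
$$h(S_\lambda+G_\eta|W)\le2c+\tfrac12\log\big(2^{4f}(1+1/t)^2-1+\eta\big)+o(1).$$
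Since $I(W_1;S_\lambda+G_\eta)\ge I(W;S_\lambda+G_\eta)-H(W_2)$, equations (5) and (6) give
$$L\ge\tfrac12-c+f-\tfrac12\log\big(2^{4f}(1+1/t)^2-1+\eta\big)-o(1).\tag{8}$$

Pass to limit points of $(c,f)$ as $n$, $P$ and finally $t$ tend to infinity. By (5), (7) and (8), there is an $f\in[0,g]$ with
$$\liminf L\ge\tfrac12-g+\max\Big\{f,\;-\tfrac12\log\big(1-(1-\nu)2^{-4f}\big)\Big\}.$$
The first entry of the maximum increases with $f$ and the second does not. They meet at $f=g^*$, so the right side is smallest at $f=\min\{g,g^*\}$. Together with $L\ge0$, this gives $\liminf L\ge\ell(g)$.

Replacing message bits by private random bits lowers the rate without increasing the leakage. As $\ell(g)>0$ for $g<\frac12+g^*$, the converse for $L=0$ follows. ∎

### C. Arbitrary Cross Gains

The last result holds at every finite power, including for cross gains at which the sum capacity is unknown.

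*Theorem 3:* Let $\nu=0$, and fix any $a$, $P$ and $\delta$. If $(R_1,R_2,L_1,L_2)$ is achievable and $R_1+R_2$ equals the sum capacity $C_\Sigma$ of the legitimate channel, then $L_i\ge R_i$ for both users.

*Proof:* The rates $I(X_1;Y_1)$ and $I(X_2;Y_2)$ can be achieved together, by coding over $n$-blocks and treating interference as noise. Their sum is therefore at most $C_\Sigma$. Since $I(X_i;Y_i)=I(W_i;Y_i)+I(X_i;Y_i|W_i)$, Fano's inequality forces $I(X_i;Y_i|W_i)=o(1)$.

Let $V_1,\dots,V_k$ be independent copies of $X_1$ given $W_1=w$, and let $N'=aX_2+N_1$ be independent of them. The EPI, followed by repeated use of (F3), gives
$$\begin{aligned}
I(V_1;V_1+G_{1/k})&\le h(V_1+\dots+V_k+G_1)\\
&\le h(V_1+\dots+V_k+N')\\
&\le\tfrac12\log(1+a^2P)+k\,I(X_1;Y_1|W_1=w).
\end{aligned}$$
Average over $w$, add $H(W_1)$, and do the same for the second user. For every fixed $r>0$ we obtain
$$\limsup_n\Psi(r)\le B_0:=C_\Sigma+\log(1+a^2P).$$
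Thus $\chi(s)=E_\lambda\mathcal I(S_\lambda+G_s)\le\Psi(s/4)$ obeys the same bound.

Fix an integer $M\ge2$, put $\epsilon=\delta M^{-j}$, and use the $\epsilon$-pairing. Let $A=S_\lambda+G_{\epsilon^2/M}$, and obtain $A'$ by adding further Gaussian noise to $A$, up to total variance $M\epsilon^2$. With $O=(X_1+G_1,X_2+G_1)$, equation (1) gives
$$H(W|S_{\lambda'})\le I(\mathbf X;A'|S_{\lambda'})+I(\mathbf X;A|A',S_{\lambda'})+I(\mathbf X;O|A,A',S_{\lambda'})+o(1).$$

The first term is at most $\frac12\log(1+P/M)$ by (F1). The second is at most $\mathcal I(A)-\mathcal I(A')$, because $S_{\lambda'}$ is a function of $\mathbf X$. The third is at most $\log(1+3/M)$, because $A$ and $S_{\lambda'}$ determine each input up to error power $3/M$.

Average over $\lambda$ and over $j=1,\dots,k$. The differences $\chi(\epsilon^2/M)-\chi(M\epsilon^2)$ telescope, so
$$\limsup_nE_\lambda H(W|S_\lambda)\le\tfrac12\log(1+P/M)+\log(1+3/M)+B_0/k .$$
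Letting $k$ and $M$ grow completes the proof. ∎

## IV. CODES THAT MEET THE BOUNDS

Information quantities now have their usual, unnormalized meaning. Both constructions use the following ensemble.

Let $U_1,\dots,U_k$ be independent given a public variable $\Theta$. Each $U_j$ belongs to one transmitter, and $U_i$ belongs to Transmitter $i$ for $i=1,2$. Transmitter $i$ draws $X_i^0$ from a law that depends on $\Theta$ and on its own variables. It sends $X_i=X_i^0+Q_i$, where $Q_i\sim\mathcal N(0,q)$ is private noise, $q>0$ and $EX_i^2<P$.

To form a code, draw $\Theta^n$ i.i.d. For each $j$, draw $2^{nr_j}$ independent words from the law of $U_j^n$ given $\Theta^n$. For $i=1,2$, the index in codebook $i$ consists of the message, of rate $R_i\le r_i$, and private random bits. All other indices are chosen uniformly and privately.

*Lemma 3:* With probability tending to one, the code meets the power constraint and satisfies $\sup_{\lambda\in J}\frac1nI(W_i;Z_\lambda^n)\le\beta_i+o(1)$, where
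$$\beta_i=\sup_{\lambda\in J}\ \max_{\mathcal A\subseteq\{1,\dots,k\}}\Big[I(U_{\mathcal A};Z_\lambda|\Theta)-\sum_{j\in\mathcal A}r_j+R_i\mathbf 1\{i\in\mathcal A\}\Big].\tag{9}$$

*Proof:* The claim about power follows from the law of large numbers. For the leakage we adapt the Jensen argument of Hou and Kramer [12].

Fix $\lambda$, and let $p$ denote the memoryless densities given $\Theta^n$. Let $p_w$ be the density of $Z^n$ given the code and $W_i=w$. Put
$$\xi=2^{-n\beta_i}p_{W_i}(Z^n)/p(Z^n).$$
For each code, $I(W_i;Z^n)\le n\beta_i+E[\log(1+\xi)\mid\text{code}]$.

Condition on $\Theta^n$, the chosen indices, the transmitted words and $Z^n$. The remaining words retain their original law. Group the index tuples consistent with $W_i$ by the set $\mathcal A$ on which they agree with the transmitted tuple. This bounds the conditional mean of $\xi$ by $\sum_{\mathcal A}2^{e_{\mathcal A}}$, where
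$$e_{\mathcal A}=\log\frac{p(Z^n|U_{\mathcal A}^n)}{p(Z^n)}-nI(U_{\mathcal A};Z|\Theta).$$
Each $e_{\mathcal A}$ is a centered sum of integrable i.i.d. terms. By Jensen's inequality and the law of large numbers,
$$E\log(1+\xi)\le k+1+\sum_{\mathcal A}E|e_{\mathcal A}|=o(n).$$
Markov's inequality now proves the claim on any finite set of ratios.

To extend it to $J$, take a code that meets the power constraint, and let $\epsilon=|\lambda-\mu|$. Then
$$\begin{aligned}
\tfrac1nI(W_i;Z_\mu^n)&\le\tfrac1nI(W_i;Z_\mu^n+G_\epsilon)+\tfrac12\log(1+\epsilon/q)\\
&\le\tfrac1nI(W_i;Z_\lambda^n)+\tfrac12\log(1+\epsilon P)+\tfrac12\log(1+\epsilon/q).
\end{aligned}$$
The first step is (F2), since $Z_\mu$ contains the noise $Q_1$. The second is (F1), applied to $(\mu-\lambda)X_2^n+G_\epsilon$. Taking finer and finer finite grids completes the proof. ∎

### A. Proof of Theorem 1(b)

All implied constants in this proof are absolute. By enlarging $\kappa$ we may assume $P\ge16$. We may also assume $\nu\le1$, because more noise only reduces leakage, and $D\ge\frac32\log P$ already at $\nu=1$.

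Put $m_i=\max\{1,\lfloor2^{R_i}/8\rfloor\}$, so that $m_i\le\sqrt P/4$ and $R_i-4\le\log m_i\le R_i$. Let $\Theta=(\theta_1,\theta_2)$ be uniform on $[1,2]^2$, and set
$$\Delta_1=\theta_2m_2/|a|,\qquad\Delta_2=\theta_1m_1/|a|,\qquad q=a^{-2}.$$
Both spacings are at most $\frac12$. Given $\Theta$, let $X_i^0$ be uniform on $\Delta_i\mathbb Z\cap[0,\sqrt P/2)$, and let
$$U_i=\lfloor X_i^0/\theta_i\rfloor\bmod m_i .$$
The encoder uses the resulting law of $X_i^0$ given $(U_i,\Theta)$. Up to constant factors, each value of $U_i$ comes from $\sqrt P/(m_i\Delta_i)$ grid points. In particular $H(U_i|\Theta)=\log m_i-O(1)$.

*Reliability.* The interference $aX_2^0$ lies in $\theta_1m_1\mathbb Z$. Hence, modulo $m_1$, the integer $\lfloor Y_1/\theta_1\rfloor$ equals $U_1$ plus an integer of size at most $1+|Q_1+aQ_2+N_1|$. This error has bounded second moment, and so bounded entropy. The same holds at Receiver 2. Thus $I(U_i;Y_i|\Theta)\ge\log m_i-O(1)$, and codebooks of rates $r_i=(\log m_i-\kappa_0)^+$ are decodable for an absolute constant $\kappa_0$.

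*Leakage.* Fix $\lambda\in[\frac12,2]$, and let $p$ be the density of $Z_\lambda$ given $\Theta$ and $U_1=u$. Then
$$\int p^2=E\,\phi(\zeta_1+\lambda\zeta_2).$$
Here $\phi$ is a centered Gaussian density with variance of order $\sigma^2$, and $\zeta_i$ is the difference of two independent copies of $X_i^0$ under this conditioning.

The atoms of $\zeta_2$ have mass $O(\Delta_2/\sqrt P)$. Those of $\zeta_1$ have mass $O(m_1\Delta_1/\sqrt P)$ and lie in
$$K=\{x+j\theta_1m_1:\ |x|<2,\ j\in\mathbb Z,\ |j|\le\sqrt P/m_1\}.$$
Put $\omega(x)=\sum_{j\in\mathbb Z}\phi(x+j\lambda\Delta_2)$ and $F=\omega\mathbf 1_K$. For every $u$,
$$\int p^2\lesssim\frac{m_1\Delta_1\Delta_2}P\sum_{j\in\mathbb Z}F(j\Delta_1).\tag{10}$$

The function $\omega$ has period $\lambda\Delta_2\le1$ and integral one over a period. Therefore
$$\int F\lesssim\frac{\sqrt P}{m_1\Delta_2},\qquad F(0)\lesssim\frac1\sigma+\frac1{\Delta_2}.$$
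Moreover, $F$ does not depend on $\theta_2$. With $\rho=m_2/|a|$,
$$\int_1^2\sum_{j\ne0}F(j\theta_2\rho)\,d\theta_2=\int F(x)\sum_{|x|/(2\rho)\le j\le|x|/\rho}\frac1{j\rho}\,dx\le\frac2\rho\int F .$$
Averaging (10) over $\Theta$ and $U_1$ therefore gives
$$E\int p^2\lesssim\frac1{\sqrt P}\Big(1+\frac{m_1^2m_2}{a^2\sigma\sqrt P}\Big).$$

By Jensen's inequality $h(Z_\lambda|U_1,\Theta)\ge-\log E\int p^2$, while $h(Z_\lambda|\Theta)\le\frac12\log P+O(1)$. The same argument applied to $Z_\lambda/\lambda$ handles the second user. Hence, for $\lambda\in J$,
$$I(U_i;Z_\lambda|\Theta)\le(R_1+R_2+R_i-D)^++O(1).\tag{11}$$

Now use message rates $(R_i-\kappa)^+$, with $\kappa\ge\kappa_0+4$. Since $H(U_j)\le r_j+\kappa_0$, adding the other user's index to $\mathcal A$ raises the bracket in (9) by at most $\kappa_0$. Lemma 3 and (11) give the first claim.

For the second claim take $R_1=R_2=\min\{\frac12\log P,D/3\}$, so that (11) is $O(1)$. If the message rate is positive, each $r_i$ exceeds it by at least $\kappa-\kappa_0-4$. For large $\kappa$, every nonempty $\mathcal A$ then contributes a negative term to (9). Thus $\beta_1=\beta_2=0$. ∎

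### B. Achievability in Theorem 2

Choose $f,c\ge0$ with $f\le g^*$ and $f+c<g$, taking $f>0$ if $\nu=0$. Put $v=2^{4f}-1$, and fix a small $\epsilon>0$. Let $\Theta$ be uniform on $\{1,2\}$. It indicates which user jams.

Transmitter $i$ sends $U_i+V_i+Q_i$. Given $\Theta$, these are independent centered Gaussians with variances
$$P-v-3\epsilon,\qquad v_i=\epsilon+v\mathbf 1\{\Theta=i\},\qquad q=\frac\epsilon{1+a^2}.$$
The $U_i$ codebook has rate $R+c$.

*Reliability.* If $a(U_2+V_2)$ is removed, Receiver 1 sees $U_1$ in noise of variance $1+v_1+\epsilon$. This supports the rate
$$\tfrac12\log P-\tfrac14\log\big((1+v+2\epsilon)(1+2\epsilon)\big)-o(1),$$
which exceeds $R+c$ for small $\epsilon$ and large $P$.

If $a^2P\to0$, we take the $V_i$ to be private noise. The interference adds only $o(1)$ to the noise variance and need not be removed.

If $a^2\sigma/P\to\infty$, then $a^2/P\to\infty$. In this case we draw each $V_i$ from a dummy codebook of rate
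$$d=\tfrac12\log\Big(1+\frac{a^2\epsilon}{2P}\Big)\to\infty .$$
Receiver 1 first decodes $U_2$ from $Y_1/a$, where the noise variance is at most $1+v_2+\epsilon$. It next decodes $V_2$, at signal-to-noise ratio at least $a^2\epsilon/(P+1+\epsilon)$. It then subtracts both and decodes $U_1$. Receiver 2 does likewise.

*Leakage.* Suppose that $\mathcal A$ contains a dummy codebook but not all four codebooks. The conditional variance of $Z_\lambda$ is then at least $\epsilon/4$, so deleting the dummies from $\mathcal A$ changes the mutual information by $O(1)$. As $d\to\infty$, such a set does not attain the maximum in (9). The set of all four codebooks contributes at most
$$\tfrac12\log(P/\sigma^2)-R-2d+O(1)=\log\frac P{a^2\sigma}+O(1)\to-\infty .$$

In both regimes, therefore, only subsets of $\{U_1,U_2\}$ matter. Uniformly over $J$,
$$I(U_i;Z_\lambda|\Theta)=\tfrac12+o(1),\qquad I(U_1,U_2;Z_\lambda|\Theta)\le\tfrac12\log\frac{2P}{v+\nu}+o(1).$$
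Thus
$$\beta_i\le\max\Big\{0,\ \tfrac12-c+o(1),\ \tfrac12+g-2c-\tfrac12\log(v+\nu)+o(1)\Big\}.$$
Letting $f\to\min\{g,g^*\}$ and $c\to g-f$ gives $\ell(g)$. If $g>\frac12+g^*$, the last two entries can be made negative, and the leakage rate is exactly zero for large $P$. ∎

## V. STRUCTURED VERSUS RANDOM ENSEMBLES

The comparison in [1, Sec. V] favors lattices because a sufficiently clean eavesdropper can decode two random codebooks jointly. Encoder noise changes this comparison. In the regimes of Theorem 2, Gaussian random codebooks give one-bit secrecy against a noiseless eavesdropper for about 0.179 bit per user, and no structured code does better in the limit.

The scale $\delta\approx P^{-1/2}$ in that theorem is the correct one. Suppose that $a=\nu=0$ and $\delta^2P\to0$. Use the lattice codes of [1], and let Transmitter 1 add Gaussian noise of variance $q=\delta\sqrt P\to0$. The rate loss vanishes. By (F1), the mismatch adds at most $\frac12\log(1+\delta^2P/q)\to0$ to the leakage. So lattices keep their advantage in this case.

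The codes for Theorem 1 do use structure, in the form of scalar lattices. They align each user's signal at the other legitimate receiver, whose gain is known. The public scalings $\theta_1,\theta_2$ keep the two grids from aligning at the eavesdropper, whatever its ratio.

## VI. CONCLUSIONS

Against a noiseless eavesdropper, one-bit secrecy at a sum-capacity point with a rate above one bit cannot be extended from a single gain ratio to any interval of ratios. We determined the rate that must be given up to within $O((\log P)^{2/3})$ bits under very strong interference with fixed $\delta$, and to within $o(1)$ in the regimes of Theorem 2.

We do not know whether the error term in Theorem 1 can be made constant. The exact trade-off also remains open for intermediate cross gains, and when $\delta^2P$ tends to a positive finite limit.
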